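# A Short Convergence Proof for Policy Iteration in Domain Randomized Linear Quadratic Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pasdar and Adib Yaghmaie proposed a damped policy iteration for minimizing the average quadratic cost of one feedback gain over finitely many sampled linear systems. We give a simpler proof of their convergence theorems under their assumption that the initial gain lies in a compact sublevel set on which the cost is $L$-smooth. One estimate shows that each update stays in this set and decreases the cost sufficiently, so stability needs no separate analysis. For every constant step size $0<\alpha<4\lambda_{\min}(R)/L$, where $R$ is the input weight, the iterates stabilize all sampled systems and their accumulation points are stationary. If the cost is also gradient dominated on the sublevel set, the costs and the gains converge linearly. The constant $4$ cannot be increased.

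## I. Introduction

A controller designed in simulation has to work on a plant that differs from the simulator. Domain randomization (DR) addresses this mismatch by optimizing the average performance over randomly drawn models [2]. The linear quadratic regulator (LQR) is a setting in which the approach can be analyzed rigorously, and policy gradient methods for DR-LQR have been studied in [3], [4].

Policy iteration (PI) is the classical alternative to gradient methods for a single system [5]. Pasdar and Adib Yaghmaie [1] extended it to the sample-average DR-LQR cost. Their main result [1, Theorems 4 and 5] gives subsequential convergence to stationary points under compactness and smoothness, and a linear rate when gradient dominance is added. Their proof, the only one we know, first constructs a stabilizing step at each iteration, then a uniform stability margin $\bar\alpha$, and then establishes descent for steps within that margin.

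Several related ideas are older. Freezing two Lyapunov solutions and solving for the gain is the Anderson–Moore method of parametric LQ control, which is known to give a descent direction [6], [7]. For DR-LQR, the linear equation linking this direction to the gradient appears in [1, Eq. (14)] and, for a different algorithm, in [8, Lemma 5]. Fatkhullin and Polyak [9, Theorem 4.2] and Hu et al. [10, Theorem 1] show that gradient descent for LQR remains stabilizing because it never leaves a sublevel set. Those two theorems concern the gradient direction and do not cover the PI update.

In this paper, we prove the result of [1] by treating stability as a consequence of descent. We follow the update direction for as long as it stays in the sublevel set, and observe that it cannot leave before the step is complete. This is a classical device of step-length analysis (see [11, Ch. 14]), and the passage from descent to a linear rate is Polyak's [12]. Our contribution is to show that the device replaces the whole stability analysis of [1]. The resulting proof also supplies an invariance step that is missing there, and it at least doubles the range of admissible step sizes. None of the cited results is used in the proofs.

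Section II fixes the setting and Section III recalls the algorithm. Section IV contains the proof. Section V compares it with earlier arguments and shows that the step-size bound is sharp, and Section VI concludes.

## II. Preliminaries

**Notations:** We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_F$ for the Frobenius inner product and norm, $\|\cdot\|$ for the spectral norm, and $\rho(\cdot)$ for the spectral radius. The symbols $\operatorname{vec}$, $\otimes$ and $\succeq$ stand for column stacking, the Kronecker product and the semidefinite order. Also, $[M]=\{1,\dots,M\}$.

### A. Domain Randomized LQR

Fix sampled systems $(A_j,B_j)$, $j\in[M]$, with $n$ states and $m$ inputs, and weights $Q\succeq0$, $R\succ0$. As in [1, Lemma 1], the jointly stabilizing gains form the set

$$
\mathcal K_{js}=\{K\in\mathbb R^{m\times n}:\rho(A_j+B_jK)<1\ \text{for all } j\in[M]\}.
$$

It is open because the spectral radius is continuous. For $K\in\mathcal K_{js}$, put $F_j=A_j+B_jK$ and let $P_j\succeq0$ and $\Sigma_j\succeq I$ be the unique solutions of

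$$
P_j=Q+K^\top RK+F_j^\top P_jF_j,\qquad \Sigma_j=I+F_j\Sigma_jF_j^\top. \tag{1}
$$

These are nonsingular linear systems whose coefficients are polynomial in $K$, so $P_j$ and $\Sigma_j$ are smooth on $\mathcal K_{js}$. The sample-average cost is

$$
J_{SA}(K)=\frac1M\sum_{j=1}^M\operatorname{Tr}\big((Q+K^\top RK)\Sigma_j\big)\ge0 .
$$

### B. The Gradient

We recall the standard gradient calculation [13]. Since $\Sigma_j=\sum_{t\ge0}F_j^t(F_j^\top)^t$, the solution of $X=W+F_j^\top XF_j$ satisfies $\operatorname{Tr}X=\operatorname{Tr}(W\Sigma_j)$. In particular, $J_{SA}=\frac1M\sum_j\operatorname{Tr}P_j$. Set

$$
R_j=R+B_j^\top P_jB_j,\qquad E_j=R_jK+B_j^\top P_jA_j .
$$

Differentiating (1) in a direction $D$ gives $\dot P_j=D^\top E_j+E_j^\top D+F_j^\top\dot P_jF_j$. Hence $\operatorname{Tr}\dot P_j=2\langle E_j\Sigma_j,D\rangle$, and

$$
\nabla J_{SA}(K)=\frac2M\sum_{j=1}^M E_j\Sigma_j. \tag{2}
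$$

## III. Policy Iteration for Domain Randomized LQR

The algorithm of [1] starts from $K_0\in\mathcal K_{js}$, fixes a step size $\alpha>0$, and repeats three steps.

1. **Policy evaluation.** Solve (1) at $K=K_i$ for all $j\in[M]$.
2. **Policy improvement.** Solve $\sum_j(R_j\widehat K+B_j^\top P_jA_j)\Sigma_j=0$ for $\widehat K$, and set $\Delta(K)=\widehat K-K$.
3. **Damped update.** Set $K_{i+1}=K_i+\alpha\Delta_i$, where $\Delta_i=\Delta(K_i)$.

By (2), the improvement equation reads $\frac2M\sum_jR_j\Delta(K)\Sigma_j=-\nabla J_{SA}(K)$. In vector form,

$$
H(K)\operatorname{vec}\Delta(K)=-\operatorname{vec}\nabla J_{SA}(K),\qquad H(K):=\frac2M\sum_{j=1}^M\Sigma_j\otimes R_j. \tag{3}
$$

The matrix $H(K)$ is symmetric and continuous in $K$. Since $\Sigma_j\succeq I$ and $R_j\succeq R$,

$$
H(K)\succeq c_dI,\qquad c_d:=2\lambda_{\min}(R). \tag{4}
$$

Thus $\Delta(K)$ is well defined on $\mathcal K_{js}$.

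## IV. Theoretical Analysis

We work on a sublevel set

$$
\mathcal K_{js,\gamma}=\{K\in\mathcal K_{js}:J_{SA}(K)\le\gamma\}.
$$

**Assumption 1 (Smoothness).** *The set $\mathcal K_{js,\gamma}$ is nonempty and compact, and $L>0$ satisfies*

$$
J_{SA}(K+D)\le J_{SA}(K)+\langle\nabla J_{SA}(K),D\rangle+\frac L2\|D\|_F^2 \tag{5}
$$

*whenever the segment from $K$ to $K+D$ lies in $\mathcal K_{js,\gamma}$.*

Integration along the segment gives (5) if the gradient is $L$-Lipschitz on $\mathcal K_{js,\gamma}$, and also if the Hessian has norm at most $L$ there. So Assumptions 1 and 2 of [1] imply Assumption 1, with the same $L$, under either meaning of "$L$-smooth". The next assumption is Assumption 3 of [1], and it is needed only for the linear rate.

**Assumption 2 (Gradient dominance).** *For some $\mu>0$ and some minimizer $K_\star\in\mathcal K_{js,\gamma}$ of $J_{SA}$,*

$$
\|\nabla J_{SA}(K)\|_F^2\ge2\mu\big(J_{SA}(K)-J_{SA}(K_\star)\big)\qquad\text{for all }K\in\mathcal K_{js,\gamma}.
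$$

Under Assumption 1, $h:=\max_{K\in\mathcal K_{js,\gamma}}\|H(K)\|$ is finite. We measure progress by

$$
q(K):=-\langle\nabla J_{SA}(K),\Delta(K)\rangle .
$$

With $d=\operatorname{vec}\Delta(K)$ and $g=\operatorname{vec}\nabla J_{SA}(K)$, equation (3) gives $q=d^\top Hd=g^\top H^{-1}g$. Therefore, on $\mathcal K_{js,\gamma}$,

$$
q(K)\ge c_d\|\Delta(K)\|_F^2,\qquad q(K)\ge\frac1h\|\nabla J_{SA}(K)\|_F^2. \tag{6}
$$

### A. Closed-Loop Stability and Descent

The first theorem concerns a single update and yields both properties at once.

**Theorem 1 (Stability and Descent).** *Let Assumption 1 hold, let $0<\alpha<2c_d/L$, and put $\kappa:=\alpha\big(1-\frac{L\alpha}{2c_d}\big)>0$. For every $K\in\mathcal K_{js,\gamma}$, the segment from $K$ to $K+\alpha\Delta(K)$ lies in $\mathcal K_{js,\gamma}$, and*

$$
J_{SA}\big(K+\alpha\Delta(K)\big)\le J_{SA}(K)-\kappa\,q(K). \tag{7}
$$

**Proof.** Write $\Delta=\Delta(K)$, $q=q(K)$ and $\varphi(t)=J_{SA}(K+t\Delta)$. The case $\Delta=0$ is trivial, so by (6) we may assume $q>0$.

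Since $\mathcal K_{js,\gamma}$ is closed, there is a largest $\tau\in[0,\alpha]$ such that the segment from $K$ to $K+\tau\Delta$ lies in $\mathcal K_{js,\gamma}$. Applying (5) to this segment and then using (6),

$$
\varphi(\tau)\le\varphi(0)-\tau q+\frac L2\tau^2\|\Delta\|_F^2\le\varphi(0)-\tau\Big(1-\frac{L\tau}{2c_d}\Big)q. \tag{8}
$$

Because $\mathcal K_{js}$ is open, $K+t\Delta\in\mathcal K_{js}$ for $t$ near $\tau$, and $\varphi$ is smooth there. If $\tau=0$, then $\varphi(\tau)\le\gamma$ and $\varphi'(\tau)=-q<0$. If $\tau>0$, then $\varphi(\tau)<\gamma$ by (8), since $\tau<2c_d/L$.

In both cases $\varphi<\gamma$ on some interval $(\tau,\tau+\varepsilon)$, so the segment continues in $\mathcal K_{js,\gamma}$ beyond $\tau$. Maximality forces $\tau=\alpha$, and (8) becomes (7). ∎

### B. Subsequential Convergence

Applying Theorem 1 at every iteration gives the five conclusions of [1, Theorem 4].

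**Theorem 2 (Subsequential Convergence).** *Let Assumption 1 hold, let $0<\alpha<2c_d/L$, and let $K_0\in\mathcal K_{js,\gamma}$. Then:*

1. *All iterates lie in $\mathcal K_{js,\gamma}$. In particular, they are jointly stabilizing and have accumulation points.*
2. *The costs $J_{SA}(K_i)$ are nonincreasing and converge. The decrease is strict whenever $\Delta_i\ne0$.*
3. *$\Delta_i\to0$.*
4. *$\nabla J_{SA}(K_i)\to0$.*
5. *The gradient of $J_{SA}$ vanishes at each accumulation point of the iterates.*

**Proof.** Theorem 1, induction and compactness give claim 1. Claim 2 follows from (6), (7) and $J_{SA}\ge0$. Consequently,

$$
0\le\kappa\,q(K_i)\le J_{SA}(K_i)-J_{SA}(K_{i+1})\to0,
$$

and (6) gives claims 3 and 4. Accumulation points belong to $\mathcal K_{js,\gamma}$, where the gradient is continuous, so claim 4 implies claim 5. ∎

### C. Linear Convergence

Under gradient dominance, the decrease in (7) is at least a fixed fraction of the optimality gap.

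**Theorem 3 (Linear Convergence).** *Let Assumptions 1 and 2 hold and let $0<\alpha<2c_d/L$. Put $\theta:=2\mu\kappa/h$ and $\beta:=\exp(-\theta)\in(0,1)$. For every $K_0\in\mathcal K_{js,\gamma}$ and every $i\ge0$,*

$$
J_{SA}(K_i)-J_{SA}(K_\star)\le\beta^i\big(J_{SA}(K_0)-J_{SA}(K_\star)\big).
$$

*Moreover, $K_i$ converges to a minimizer of $J_{SA}$ with error $O(\beta^{i/2})$.*

**Proof.** Let $e_i=J_{SA}(K_i)-J_{SA}(K_\star)\ge0$. The iterates lie in $\mathcal K_{js,\gamma}$, so (7), (6) and Assumption 2 give

$$
e_{i+1}\le e_i-\frac\kappa h\|\nabla J_{SA}(K_i)\|_F^2\le(1-\theta)e_i\le\beta e_i .
$$

This proves the bound on the costs. By (6) and (7) again, $\kappa c_d\|\Delta_i\|_F^2\le e_i\le\beta^ie_0$. Summing the steps shows that $K_i$ converges in $\mathcal K_{js,\gamma}$ with error $O(\beta^{i/2})$. By continuity, the limit has cost $J_{SA}(K_\star)$. ∎

Theorems 4 and 5 of [1] use $\alpha=\min\{\bar\alpha,c_d/L\}$, with the same constant $c_d$. This step lies in $(0,2c_d/L)$ for every $\bar\alpha>0$. Theorems 2 and 3 therefore contain both results in full.

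## V. Comparison and Example

### A. Comparison with Earlier Proofs

The proof in [1] passes through a stabilizing step at each iteration (their Theorem 1), a uniform margin (Lemma 1), a descent direction (Theorem 2), monotone decrease (Theorem 3) and sufficient decrease (Lemma 2). Here the first two are not needed, the third is contained in (6), and the last two are (7).

We never bound the update directions in advance or estimate the distance to instability. We also avoid the construction used for gradient descent in [10], which enlarges the sublevel set and joins finitely many short steps.

The new order of argument closes a gap as well. In [1], smoothness is assumed on $\mathcal K_{js,\gamma}$, but the quadratic bound is applied to a step known only to be stabilizing. Their uniform margin lemma also supposes that the iterates stay in $\mathcal K_{js,\gamma}$, which is the first conclusion of their Theorem 4. Theorem 1 above proves this invariance directly.

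Finally, the contraction factor improves. Let $\bar r$ and $\bar\sigma$ bound all $\|R_j\|$ and $\|\Sigma_j\|$ on $\mathcal K_{js,\gamma}$. The one-step factor in [1] is $1-\theta_0$, where $\theta_0=c_d\kappa\mu/(2\bar r^2\bar\sigma^2)$. Ours is $1-\theta$, and $h\le2\bar r\bar\sigma$ gives, for the same step size,

$$
\frac{\theta}{\theta_0}\ge\frac{\bar r\bar\sigma}{\lambda_{\min}(R)}\ge1 .
$$

### B. Sharpness of the Step-Size Bound

Take one scalar system with $A=Q=0$ and $B=R=1$. Then

$$
\mathcal K_{js}=(-1,1),\qquad J_{SA}(K)=\frac{K^2}{1-K^2},\qquad \Delta(K)=-K,\qquad c_d=2 .
$$

For $\gamma>0$, the sublevel set is the interval $K^2\le\gamma/(1+\gamma)$. On it,

$$
0<J_{SA}''(K)=\frac{2+6K^2}{(1-K^2)^3}\le L:=2(1+4\gamma)(1+\gamma)^2,
\qquad
J_{SA}'(K)^2=\frac{4K^2}{(1-K^2)^4}\ge4J_{SA}(K).
$$

Both assumptions therefore hold. Given any $C>2$, choose $\gamma$ so small that $L<C$. The step $\alpha=2$ then satisfies $\alpha<Cc_d/L$, yet it produces $K_i=(-1)^iK_0$. For $K_0\ne0$, neither accumulation point is stationary. Hence the constant in the bound $\alpha<2c_d/L=4\lambda_{\min}(R)/L$ cannot be increased.

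## VI. Conclusion

On a compact sublevel set where the sample-average cost is $L$-smooth, a policy iteration step with $0<\alpha<4\lambda_{\min}(R)/L$ stays in the set and satisfies the decrease estimate (7). Joint stability of the sampled systems and subsequential convergence follow from this one fact, as does a linear rate under gradient dominance. This recovers the main result of [1] without a separate stability margin.
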